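# Inference without sparsity from a quasi-Bayesian model in precision matrix estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dimension $p$ exceeds the sample size $n$, intervals and error guarantees for the entries of a precision matrix rest on a sparsity assumption. For a single entry, such an assumption is unavoidable. We show that it can be dropped when many entries are treated together, and we determine how many are needed. We start from the quasi-Bayesian model of Zhang, Yao and Ghosh, leave the diagonal unknown, and add one statistic pooled over the columns. Assuming only bounded eigenvalues, this gives simultaneous intervals on any $m$ nodes that are valid outside an arbitrarily small fixed fraction of those nodes. If the nodes happen to have degree at most $d$, the width is of order
$$\sqrt{\frac{\log m}{n}}+\frac{d\log p}{n}+\frac1n\sqrt{\frac pm},$$
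and we prove a matching lower bound. The last term is the price of not knowing the diagonal. We also give an edge selection rule that controls the false discovery proportion for every well-conditioned precision matrix, sparse or dense. It finds nearly all edges of a graph spread over $m$ nodes once their strength exceeds a multiple of $\sqrt{\log p/n}+n^{-1}\sqrt{p/m}$. This threshold is optimal up to constants.

**Keywords:** adaptive confidence intervals, false discovery proportion, shrinkage priors, pseudo-likelihood.

## 1 Introduction

A Gaussian graphical model describes conditional dependence through the precision matrix $\Omega=(\omega_{ij})=\Sigma^{-1}$. Nodes $i$ and $j$ are joined by an edge exactly when $\omega_{ij}\ne0$. We observe a matrix $Y\in\mathbb R^{n\times p}$ whose rows $y_1,\dots,y_n$ are independent $\mathcal N(0,\Sigma)$ vectors. Besides an estimate of $\Omega$, one usually wants intervals for its entries and an assurance that most reported edges are real.

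For $p>n$, estimation relies on sparsity. An estimator whose sparsity assumption fails is merely inaccurate, but an error guarantee whose assumption fails is misleading. One would therefore like guarantees that hold for dense matrices too, and that are informative when the matrix happens to be sparse.

The frequentist literature falls into three groups. The first assumes sparsity. Ren et al. (2015) and Janková and van de Geer (2015, 2017) construct efficient intervals, which at best require maximum degree $o(\sqrt n/\log p)$. Liu (2013) controls the false discovery rate under conditions of a similar kind. The second group needs no sparsity but requires $n>p$ (Drton and Perlman, 2007; Li and Maathuis, 2021). The third consists of negative results. Confidence sets in regression cannot in general adapt to unknown sparsity (Nickl and van de Geer, 2013; Cai and Guo, 2017). Testing one coefficient of a dense regression needs structure in the design (Bradic et al., 2022). Since every column of $\Omega$ is a regression, these results suggest that our goal is out of reach.

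On the Bayesian side, coverage of credible balls under sparsity-inducing priors has been proved under excessive-bias restrictions on the truth (van der Pas et al., 2017; Belitser and Ghosal, 2020). Sarkar et al. (2023) prove Bernstein–von Mises theorems for precision matrices. Banerjee et al. (2026) study multiple testing with the horseshoe and apply it numerically to graphs. Atchadé (2019) and Zhang et al. (2021) replace the likelihood by a product of $p$ regression likelihoods. The latter prove contraction under continuous shrinkage priors when the diagonal of $\Omega$ is known and $p\log p=o(n)$. They name uncertainty quantification as an advantage of their method, select edges by credible intervals, and leave the case of an unknown diagonal open.

We find that the diagonal matters little for contraction but is decisive for inference. After a standard correction, the bias matrix is semidefinite, so the bias of every entry is controlled by the bias on the diagonal. One diagonal bias cannot be assessed when $p\gg n^2$. An average of $m$ of them can be bounded from the data, with additive error of order $n^{-1}\sqrt{p/m}$. This has three consequences.

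1. There are intervals on $m$ nodes, valid without sparsity outside a small fraction of the nodes, whose width adapts to the degrees at the optimal rate (Theorems 2 and 3). Once $m\gg p/n$, dropping the sparsity assumption costs nothing in length to first order.
2. The false discovery proportion can be controlled without sparsity, at the optimal signal threshold (Theorem 4). For $p\gg n^2$, bounded degree and edges of small fixed strength, discovery is possible if and only if the number of edges is at least of order $p/n^2$. A graph can thus have too few edges to be discovered.
3. If the diagonal is known, no pooling is needed and no nodes have to be excepted (Proposition 2).

To our knowledge, these are the first nontrivial guarantees of either kind for $p\gg n$ whose validity involves no sparsity condition.

Section 2 reviews the ingredients and describes the method. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Appendix.

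## 2 Methodology

Write $\Omega_j$ for column $j$ of $\Omega$ and $e_j$ for the $j$th unit vector. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. Throughout,
$$\lambda=\sqrt{\log p/n},\qquad \mathcal G(K)=\{\Omega=\Omega^T:\ K^{-1}I\preceq\Omega\preceq KI\}.$$

### 2.1 Related Work on Inference for Precision Matrices

Our starting point is the pseudo-likelihood used by Atchadé (2019) and Zhang et al. (2021). If $b\in\mathbb R^p$ is a candidate for $\Omega_j$, the conditional density of column $j$ of $Y$ given the others is
$$q_j(b)=\Big(\frac{b_j}{2\pi}\Big)^{n/2}\exp\Big(-\frac{\|Yb\|^2}{2b_j}\Big).\tag{1}$$
In their theory the columns are independent. In the sampler of Zhang et al. (2021), however, all columns share one global scale. That feature suggested the pooling used here.

The other ingredients are also known separately. The correction (3) below is that of Janková and van de Geer (2017), and we cross-fit it as in Chernozhukov et al. (2018). Bounding a bias by two unexplained variances is familiar from sensitivity analysis (Cinelli and Hazlett, 2020). Estimating the loss of a pilot estimator on held-out data is a standard route to adaptive confidence sets (Robins and van der Vaart, 2006). Statistics like (4) appear in Chen et al. (2010), Dicker (2014) and Verzelen and Gassiat (2018). Cai et al. (2014) obtain adaptive bands in nonparametric regression by requiring coverage at most points only. Our lower bounds build on the mixture calculation for a regression with unknown variance (Ingster et al., 2010; Ren et al., 2015).

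### 2.2 A Quasi-Bayesian Model with a Pooled Correction

For each column, let $b_j$ be uniform on $[1/(2K),2K]$. Let the other coordinates be independent, with a density $\pi$ such that
$$\int_{|x|>\lambda/p}\pi(x)\,dx\le p^{-1-c_1},\qquad \inf_{|x|\le 2K}\pi(x)\ge p^{-c_2},\tag{2}$$
for constants $c_1,c_2>0$. These are the concentration and tail conditions of Song and Liang (2017) and Zhang et al. (2021). The horseshoe with global scale $p^{-4}$ satisfies them. Let $\Pi_j$ be the quasi-posterior obtained from this prior and (1).

Split the rows into two halves of size $n'=n/2$.

**Step 1.** Compute $\Pi_j$ from the first half. Let $\bar\Omega_j=(\bar\omega_{ij})_i$ be the mean under $\Pi_j$ of the projection of $b$ onto the ball of radius $K$.

**Step 2.** Choose a set of nodes $V$ and weights $a=(a_j)_{j\in V}$ with $a_j>0$. Both may depend on the first half. Among $p\times|V|$ matrices of operator norm at most $K$, let $\tilde\Omega$ minimize $\sum_{j\in V}a_j\|\tilde\Omega_j-\bar\Omega_j\|^2$. For equal weights, this truncates the singular values at $K$.

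**Step 3.** Let $\hat\Sigma'$ be the sample covariance matrix of the second half. For $i,j\in V$, set
$$\hat\omega_{ij}=\tilde\omega_{ij}+\tilde\omega_{ji}-\tilde\Omega_i^T\hat\Sigma'\tilde\Omega_j.\tag{3}$$
With $k,l$ running over the second half and an error level $\gamma\in(0,1)$, set
$$U=\frac1{n'(n'-1)}\sum_{k\ne l}\sum_{j\in V}a_j\big\langle y_ky_k^T\tilde\Omega_j-e_j,\ y_ly_l^T\tilde\Omega_j-e_j\big\rangle,\qquad
T=2K\Big(U+\frac{192K^4\sqrt p\,\|a\|}{\gamma n}\Big)_+ .\tag{4}$$

To see the purpose of $T$, put $\Delta_j=\tilde\Omega_j-\Omega_j$ and $B_{ij}=\Delta_i^T\Sigma\Delta_j$. Since $\Sigma\Omega_j=e_j$, expanding (3) gives
$$\hat\omega_{ij}-\omega_{ij}=-\tilde\Omega_i^T(\hat\Sigma'-\Sigma)\tilde\Omega_j-B_{ij},\qquad |B_{ij}|\le\tfrac12(B_{ii}+B_{jj}).\tag{5}$$
The first term is of order $n^{-1/2}$ for every $\Omega\in\mathcal G(K)$. The usual theory assumes sparsity in order to neglect $B$. We use instead that $T$ is an upper confidence bound for $\sum_ja_jB_{jj}$.

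## 3 Contraction, Coverage and Selection Results

Let $G$ be the edge set of $\Omega$ and $d_j$ the degree of node $j$. We assume the following.

- $C(1)$: $n$ is even, $n\le p$ and $\log p=o(\sqrt n)$.
- $C(2)$: $\Omega\in\mathcal G(K)$ for a known constant $K\ge4$.
- $C(3)$: the prior satisfies (2).

No condition is placed on the degrees. Constants $c,C,L,M$ are positive and depend only on $K,c_1,c_2$ and the fixed levels $\gamma,\varepsilon,q$, unless stated otherwise. All statements hold for large $n$, uniformly in $\Omega$ and $V$.

We begin with contraction.

**Theorem 1.** *With probability at least $1-C/p$, for all $j$,*
$$\Pi_j\Big(\min\{\|b-\Omega_j\|^2,1\}>M(d_j+1)\lambda^2\Big)\le 2p^{-2},\qquad \|\bar\Omega_j-\Omega_j\|^2\le M(d_j+1)\lambda^2 .$$
*This holds whether $\Pi_j$ is computed from half of the rows or from all of them.*

Thus neither a known diagonal nor $p\log p=o(n)$ is needed for contraction. The proof follows familiar lines (Song and Liang, 2017). Contraction at sparse matrices does not, however, make credible intervals reliable elsewhere.

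**Proposition 1.** *Suppose $p/n^2\to\infty$. There are $\Omega\in\mathcal G(K)$ and a set $E$ of $\lfloor p/4\rfloor$ disjoint pairs, all with $\omega_{ij}=0$, such that*
$$\frac1{|E|}\sum_{(i,j)\in E}\mathbb E_\Omega\,\Pi_j(b_i\le c)\to0 .$$

At this $\Omega$, selection by equal-tailed credible intervals of any fixed level reports almost all pairs in $E$, although none is an edge.

We now define the coverage that can be achieved. Fix a set $V$ of $m\ge2$ nodes. A *band* is a family of random intervals $I_{ij}$, indexed by $i<j$ in $V$. Its *width* is the largest of their lengths. It *$\varepsilon$-covers* $\Omega$ if there is a set $N\subset V$ with $|N|\le\varepsilon m$ such that
$$\omega_{ij}\in I_{ij}\quad\text{for all } i<j \text{ in } V\setminus N.$$
It is *honest* if this has probability at least $1-\gamma$ for every $\Omega\in\mathcal G(K)$. For $m<1/\varepsilon$, this is ordinary simultaneous coverage.

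Run Steps 1–3 with $a_j=1/m$. Run them again with the halves exchanged, and average the two values of $\hat\omega_{ij}$ and of $T$. For a constant $C_0=C_0(K,\gamma)$, put
$$\hat r=\frac{2T}{\varepsilon}+C_0\lambda^2,\qquad \hat w=\hat r+C_0\sqrt{\frac{\log m}n}.$$
We compare $\hat\omega_{ij}$ with the oracle $\Omega^\circ=2\Omega-\Omega\hat\Sigma\Omega$, where $\hat\Sigma=Y^TY/n$. The entry $\omega^\circ_{ij}$ is an average of $n$ independent variables with mean $\omega_{ij}$ and variance $\sigma_{ij}^2=\omega_{ii}\omega_{jj}+\omega_{ij}^2$. This is the efficient variance of Ren et al. (2015).

**Theorem 2.** *Let $\bar d$ be the average degree of the nodes in $V$. For every $\Omega\in\mathcal G(K)$, the following hold together with probability at least $1-\gamma$.*

*(i) There is a set $N\subset V$ with $|N|\le\varepsilon m$ such that, for all $i,j\in V\setminus N$,*
$$|\hat\omega_{ij}-\omega_{ij}^\circ|\le\hat r,\qquad|\hat\omega_{ij}-\omega_{ij}|\le\hat w .$$

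*(ii)* $\displaystyle \hat r\le C\Big\{\frac{(\bar d+1)\log p}n+\frac1n\sqrt{\frac pm}\Big\}.$

*In particular, the band $\hat\omega_{ij}\pm\hat w$ is honest.*

The number $\hat r$ is observed. The data therefore certify how far the estimator is from the oracle, and this yields intervals of efficient length.

**Corollary 2.1.** *Fix $z>0$ and put*
$$J_{ij}=\hat\omega_{ij}\pm\big(z\hat\sigma_{ij}/\sqrt n+\hat r\big),\qquad \hat\sigma_{ij}^2=(|\hat\omega_{ii}|+\hat w)(|\hat\omega_{jj}|+\hat w)+(|\hat\omega_{ij}|+\hat w)^2 .$$
*For every $\Omega\in\mathcal G(K)$ and every nonempty set of pairs $E$ forming a regular graph on $V$,*
$$\frac1{|E|}\sum_{ij\in E}\mathbb P_\Omega(\omega_{ij}\in J_{ij})\ge2\Phi(z)-1-2\varepsilon-\gamma-o(1),$$
*where $\Phi$ is the standard normal distribution function. Suppose in addition that $(\bar d+1)\log p=o(\sqrt n)$ and $p/m=o(n)$. Then, on the event of Theorem 2, $J_{ij}$ has half-length $(z+o(1))\sigma_{ij}/\sqrt n$ for all $i,j\in V\setminus N$.*

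The next theorem shows that each term in the width is needed, and that the eigenvalue bound cannot be dropped.

**Theorem 3.** *Let $\varepsilon\le1/24$, $\gamma\le1/20$ and $2\le m\le p/2$. Every honest band has the following properties.*

*(i) At every $\Omega_0\in\mathcal G(K/2)$, its width is at least $c\min\{1,n^{-1}\sqrt{p/m}\}$ with probability at least $3/4$.*

*(ii) Let $2\le d\le p^{1/3}$. There is $\Omega\in\mathcal G(K)$, with $d_j\le d$ for all $j\in V$, at which the width is at least*
$$c\min\Big\{1,\ \sqrt{\frac{\log m}n}+\frac{d\log p}n+\frac1n\sqrt{\frac pm}\Big\}\tag{6}$$
*with probability at least $1/10$.*

*(iii) Suppose $p/n^2\to\infty$ and the band is honest over all $\Omega\succeq K^{-1}I$. Then at $\Omega=I$ its width is at least $1$ with probability at least $3/4$.*

Intervals may always be intersected with $[-K,K]$, so (6) is the optimal width. For $m=2$ and $p\ge n^2$, it says that an honest interval cannot shrink even at $\Omega=I$. For $m\ge p/n$, the last term is absorbed by the first. That term disappears under the assumption made by Zhang et al. (2021).

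**Proposition 2.** *Suppose the diagonal of $\Omega$ is known. Let $\check\omega_{ij}$ be given by (3) with $\bar\Omega$ in place of $\tilde\Omega$. For every $\Omega\in\mathcal G(K)$, with probability at least $1-\gamma$, for all $i,j\in V$,*
$$|\check\omega_{ij}-\omega_{ij}|\le\frac{|\check\omega_{ii}-\omega_{ii}|+|\check\omega_{jj}-\omega_{jj}|}2+2C_0\sqrt{\frac{\log m}n}\le C\Big\{\sqrt{\frac{\log m}n}+\frac{(d_i+d_j+1)\log p}n\Big\}.$$

The middle expression is observable, so it gives a band with no exceptional nodes.

We turn to edge selection. The false discovery proportion of a reported edge set $\hat G$ is $\mathrm{FDP}=|\hat G\setminus G|/\max\{|\hat G|,1\}$. Fix $q\in(0,1/2)$. A rule is *honest* if $\mathbb P_\Omega(\mathrm{FDP}>q)\le\gamma$ for every $\Omega\in\mathcal G(K)$. For a nonempty graph $H$ with degrees $h_j$, define its effective number of nodes by
$$m(H)=\Big(\sum_jh_j\Big)^2\Big/\sum_jh_j^2 .$$
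This is the number of non-isolated nodes when those nodes have equal degrees.

Our rule uses one split and a constant $L$. After Step 1, form the candidate graph
$$H=\{ij:\ i\ne j,\ \min(|\bar\omega_{ij}|,|\bar\omega_{ji}|)>L\lambda\}.$$
If $H$ is empty, report nothing. Otherwise run Steps 2 and 3 on its non-isolated nodes, with
$$\kappa=L\Big(\lambda+\frac1n\sqrt{\frac p{m(H)}}\Big),\qquad a_j=\min\Big\{\frac{h_j}\kappa,\frac1{\kappa^2}\Big\}.$$
Let $\hat H=\{ij\in H:|\hat\omega_{ij}|>2\kappa\}$. Report $\hat G=\hat H$ if $4K^3T\le q|\hat H|$, and report nothing otherwise.

**Theorem 4.** *(i) For a sufficiently large constant $L$, this rule is honest. If $G$ is nonempty and*
$$\min_{ij\in G}|\omega_{ij}|>16L\Big(\sqrt{\frac{\log p}n}+\frac1n\sqrt{\frac p{m(G)}}\Big),\tag{7}$$
*then with probability at least $1-\gamma$, both $\mathrm{FDP}\le q$ and $|\hat G\cap G|\ge(1-q)|G|$.*

*(ii) Let $\Omega_0\in\mathcal G(K/2)$ have a nonempty graph $G$ with maximum degree $d$ and at most $p/2$ non-isolated nodes. Suppose that*
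$$\max_{ij\in G}|\omega_{0,ij}|\le c_d\min\Big\{1,\frac1n\sqrt{\frac p{m(G)}}\Big\},$$
*where $c_d>0$ depends only on $d,K,\gamma$. Then every honest rule has $\mathbb P_{\Omega_0}(\hat G\ne\emptyset)\le3\gamma$.*

*(iii) For every rule and every even $m$ with $2\le m\le p/2$, there is $\Omega\in\mathcal G(K)$ with $m(G)=m$ and all edges of strength $c\sqrt{\log p/n}$ such that*
$$\mathbb P_\Omega\big(\mathrm{FDP}\le\tfrac12,\ |\hat G\cap G|\ge\tfrac12|G|\big)\le\gamma.$$

Part (i) places no restriction on the degrees, either for validity or for power. Parts (ii) and (iii) show that both terms in (7) are necessary, and (ii) applies to each bounded-degree matrix separately. When $m(G)\ge p/(n\log p)$, condition (7) is the usual threshold $\sqrt{\log p/n}$. This includes every bounded-degree graph without isolated nodes, for all $p$ allowed by $C(1)$.

## 4 Conclusion and Future Work

The $p$ regressions that make up a precision matrix support guarantees that none of them supports alone. One statistic pooled across the columns replaces the sparsity assumption, both for intervals and for edge selection. The cost is $n^{-1}\sqrt{p/m}$, and it cannot be reduced unless more is known, for example the diagonal. The prior affects only width and power. Validity holds for any pilot estimator in Step 1.

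Several questions remain. Our constants are conservative, the best dependence on $K$ is unknown, and we have not studied the method numerically. The guarantees come from a correction on held-out data. It would be useful to know whether a hyperprior on a shared scale can deliver them directly through credible sets. Finally, (7) is optimal over graphs with a given $m(G)$, but particular graphs of growing degree may admit a smaller threshold.

## Appendix

**Lemma 1.** *Let $\Omega\in\mathcal G(K)$, and let $\hat\Sigma$ be the sample covariance matrix of all rows or of one half.*

*(1) For fixed $u,v\in\mathbb R^p$ and $0<x\le n$,*
$$\mathbb P\big(|u^T(\hat\Sigma-\Sigma)v|>C\|u\|\|v\|\sqrt{x/n}\big)\le2e^{-x}.$$

*(2) With probability at least $1-Ce^{-cn}$, we have $v^T\hat\Sigma v\ge c\|v\|^2-C\lambda^2\|v\|_1^2$ for all $v$.*

*The constants depend only on $K$.*

*Proof.* Part (1) is Bernstein's inequality for products of Gaussian variables (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). Theorem 1 of Raskutti et al. (2010) states that, with the probability in (2),
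$$(v^T\hat\Sigma v)^{1/2}\ge\tfrac14\|\Sigma^{1/2}v\|-9\max_j\Sigma_{jj}^{1/2}\,\lambda\|v\|_1\quad\text{for all }v,$$
with $\sqrt2\lambda$ in place of $\lambda$ for a half sample. This implies (2). ∎

**Lemma 2 (Pooled bound).** *Conditionally on the first half, with probability at least $1-\gamma/8$,*
$$\sum_{j\in V}a_jB_{jj}\le T\le C\Big(\sum_{j\in V}a_j\|\bar\Omega_j-\Omega_j\|^2+\frac{\sqrt p\,\|a\|}n\Big).$$

*Proof.* Put $v_j=\Sigma\tilde\Omega_j-e_j=\Sigma\Delta_j$ and $\mu=\sum_ja_j\|v_j\|^2$. We have $B_{jj}=v_j^T\Omega v_j\le K\|v_j\|^2$. Step 2 is a projection, in a weighted Euclidean norm, onto a convex set containing $(\Omega_j)_{j\in V}$. It therefore does not increase the weighted error, and
$$\sum_ja_jB_{jj}\le K\mu,\qquad \mu\le K^2\sum_ja_j\|\bar\Omega_j-\Omega_j\|^2.\tag{8}$$

For a row $y$, let $\xi$ be the matrix with columns $\sqrt{a_j}\,yy^T\tilde\Omega_j$, and let $\mathcal C$ be its covariance operator. Let $W$ have columns $\sqrt{a_j}\,v_j$. Centering each factor in (4) gives $\mathbb EU=\|W\|_F^2=\mu$ and
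$$\operatorname{Var}U=\frac4{n'}\langle W,\mathcal CW\rangle+\frac{2\operatorname{tr}\mathcal C^2}{n'(n'-1)}.$$
We use $\mathbb E(u^Ty)^4=3(u^T\Sigma u)^2$. Since $\|\tilde\Omega_j\|\le K$, the Minkowski and Cauchy–Schwarz inequalities give
$$\langle W,\mathcal CW\rangle\le\mathbb E\Big(\sum_ja_j(v_j^Ty)(\tilde\Omega_j^Ty)\Big)^2\le3K^4\Big(\sum_ja_j\|v_j\|\Big)^2\le3K^4\sqrt p\,\|a\|\,\mu .$$

Next let $Q=\tilde\Omega\operatorname{diag}(a)\tilde\Omega^T$. The constraint $\|\tilde\Omega\|\le K$ gives $\|Q\|_F\le K^2\|a\|$. Let $y'$ be an independent copy of $y$. Conditioning on $y'$ shows that $\mathbb E(y^TRy')^4\le9(K^2\|R\|_F^2)^2$ for every symmetric $R$. Since $0\preceq\mathcal C\preceq\mathbb E(\xi\otimes\xi)$,
$$\operatorname{tr}\mathcal C^2\le\mathbb E\big[(y^Ty')^2(y^TQy')^2\big]\le3K^2p\cdot3K^2\|Q\|_F^2\le9K^8p\|a\|^2 .$$

Put $w=12K^4\sqrt p\,\|a\|/n$. The last three displays give $\operatorname{Var}U\le2w\mu+w^2$. By Chebyshev's inequality, with probability at least $1-\gamma/8$,
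$$|U-\mu|\le\sqrt{8(2w\mu+w^2)/\gamma}\le\mu/2+16w/\gamma .$$
As $T=2K(U+16w/\gamma)_+$, this gives $K\mu\le T\le3K\mu+64Kw/\gamma$. Now apply (8). ∎

**Lemma 3 (One hidden regression).** *Let $X$ be an $n\times r$ standard Gaussian matrix. Let $\theta\in\mathbb R^r$ be an independent random vector with a symmetric law and $\|\theta\|^2=\rho<1$. Let $P$ be the law of $(X,\,X\theta+\sqrt{1-\rho}\,z)$, where $z\sim\mathcal N(0,I_n)$ is independent of both, and let $P_0$ be the law of $(X,z)$. With $u=\theta^T\theta'$ for an independent copy $\theta'$,*
$$1+\chi^2(P\|P_0)=\mathbb E(1-u)^{-n}\le\mathbb Ee^{4nu}+(1-\rho)^{-n}\,\mathbb P(|u|>1/2).$$
*If the coordinates of $\theta$ are independent and uniform on $\{\pm\sqrt{\rho/r}\}$, then $\mathbb Ee^{4nu}\le e^{8n^2\rho^2/r}$.*

*Proof.* Given $\theta$, a row has covariance $I+A_\theta$, where
$$A_\theta=\begin{pmatrix}0&\theta\\ \theta^T&0\end{pmatrix},\qquad\|A_\theta\|<1.$$
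By Gaussian integration, the inner product under $P_0$ of the one-row likelihood ratios for $\theta$ and $\theta'$ is $\det(I-A_\theta A_{\theta'})^{-1/2}=(1-u)^{-1}$. This proves the identity.

For $|u|\le1/2$, put $t=\operatorname{artanh}u$, so that $|t|\le2|u|$. Then
$$\tfrac12\{(1-u)^{-n}+(1+u)^{-n}\}=\cosh^n(t)\cosh(nt)\le\cosh^2(nt)\le\cosh(4nu).$$
The inequality follows because $u$ is symmetric and $|u|\le\rho$. For independent signs, $\mathbb Ee^{4nu}=\cosh^r(4n\rho/r)\le e^{8n^2\rho^2/r}$. ∎

**Lemma 4 (Hiding a semidefinite perturbation).** *Let $\Omega_0\in\mathcal G(K/2)$, $|V|\le p/2$ and $A=(\Omega_0)_{VV}$. Let $D\succeq0$ be indexed by $V$, with $\|D\|\le c$ for a small $c=c(K)$. For every event $\mathcal E$ determined by the data,*
$$\mathbb P_{\Omega_0}(\mathcal E)\le\sup\big\{\mathbb P_\Omega(\mathcal E):\Omega\in\mathcal G(K),\ \Omega_{VV}=A+D\big\}+\frac{3Kn\|D\|_F}{\sqrt p}+2e^{-p/2}.$$

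*Proof.* Put $r=p-|V|\ge p/2$. Write $A^{-1/2}DA^{-1/2}=O\operatorname{diag}(t_k)O^T$ with $O$ orthogonal, and set $\rho_k=t_k/(1+t_k)$. Then $\max_k\rho_k\le K\|D\|\le1/2$ and $\sum_k\rho_k^2\le K^2\|D\|_F^2$.

Under $\Omega_0$, a row can be written as
$$y_{V^c}=(\Sigma_0)_{V^cV^c}^{1/2}\,x,\qquad y_V=\Gamma y_{V^c}+A^{-1/2}Oz,$$
where $\Gamma$ is a fixed matrix and $(x,z)$ is standard Gaussian. Replace each $z_k$ by
$$\theta_k^Tx+\sqrt{1-\rho_k}\,z_k.\tag{9}$$
Here the $\theta_k$ are independent, are common to all rows, and have independent coordinates uniform on $\{\pm\sqrt{\rho_k/r}\}$. Given $\Theta=(\theta_k)_k$, the rows are Gaussian with some precision matrix $\Omega$. The block $\Omega_{VV}$ is the inverse of the conditional covariance of $y_V$ given $y_{V^c}$. Hence
$$\Omega_{VV}=A^{1/2}O\operatorname{diag}(1+t_k)O^TA^{1/2}=A+D .$$

If $\|\Theta\|\le1/8$, the linear map of $(x,z)$ defined by (9) is within $1/4$ of the identity. In that case $\Sigma_0/2\preceq\Sigma\preceq2\Sigma_0$, so $\Omega\in\mathcal G(K)$. An $r\times|V|$ matrix of independent signs has norm at most $C\sqrt r$ with probability at least $1-2e^{-r}$ (Vershynin, 2018, Theorem 4.4.5). For small $c$, we thus have $\|\Theta\|\le1/8$ with that probability.

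Given all $n$ rows of $x$, the columns indexed by $k$ are independent, both under the mixture over $\Theta$ and under $\Omega_0$. Their Kullback–Leibler divergences therefore add. By Lemma 3 and $\mathrm{KL}\le\log(1+\chi^2)$, the total is at most
$$8n^2\sum_k\rho_k^2/r\le16K^2n^2\|D\|_F^2/p .$$
Pinsker's inequality completes the proof. ∎

**Proof of Theorem 1.** We treat the full sample; a half sample changes only the constants. By Lemma 1, with probability at least $1-C/p$, part (2) of that lemma holds and all entries of
$$\hat\Sigma-\Sigma,\qquad(\hat\Sigma-\Sigma)\Omega,\qquad\Omega(\hat\Sigma-\Sigma)\Omega$$
are at most $C\lambda$ in absolute value. We work on this event.

Fix $j$ and put $s=d_j+1$. Write $b=x\Omega_j+u$ with $x=b_j/\omega_{jj}$, so that $u_j=0$. On the support of the prior, $x$ lies in a fixed compact subset of $(0,\infty)$. With $\zeta=\Omega_j^T\hat\Sigma\Omega_j/\omega_{jj}-1$, formula (1) gives
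$$\Lambda(b):=\frac2n\log\frac{q_j(\Omega_j)}{q_j(b)}=x-1-\log x+(x-1)\zeta+\frac{2u^T(\hat\Sigma-\Sigma)\Omega_j}{\omega_{jj}}+\frac{u^T\hat\Sigma u}{b_j}.\tag{10}$$

*The denominator.* If $\|b-\Omega_j\|_\infty\le\lambda/p$, then $|x-1|+\|u\|_1\le C\lambda$, so $\Lambda(b)\le C\lambda^2$. Since $\lambda/p\ge p^{-3/2}$, condition (2) gives this set prior mass at least $p^{-Cs}$. Hence, for a constant $C_1$, the prior integral of $e^{-n\Lambda/2}$ is at least $p^{-C_1s}$.

*Vectors with many large coordinates.* Choose an integer $L_1$ with $c_1L_1\ge C_1+4$. Let $F$ be the set of $b$ for which at most $L_1s$ coordinates $i\ne j$ have $|b_i|>\lambda/p$. By (2) and a union bound, $F^c$ has prior mass at most $p^{-c_1L_1s}$.

Because $q_j$ is a conditional density, $\mathbb Ee^{-n\Lambda(b)/2}=1$. By Markov's inequality, with probability at least $1-p^{-2}$ the prior integral of $e^{-n\Lambda/2}$ over $F^c$ is at most $p^{2-c_1L_1s}$. Then $\Pi_j(F^c)\le p^{-2}$.

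*The remaining vectors.* By (10) and Lemma 1(2),
$$\Lambda(b)\ge c(x-1)^2+c\|u\|^2-C\big(\lambda^2+\lambda\|u\|_1+\lambda^2\|u\|_1^2\big).$$
On $F$ we have $\|u\|_1\le\sqrt{(L_1+1)s}\,\|u\|+\lambda$. If $s\lambda^2\le c_0$ for a small constant $c_0$, it follows that
$$\Lambda(b)\ge c\|b-\Omega_j\|^2-Cs\lambda^2\quad\text{on }F.$$
For large $M$, the part of $F$ where $\|b-\Omega_j\|^2>Ms\lambda^2$ then has quasi-posterior mass at most $p^{-2}$. If instead $s\lambda^2>c_0$, the first claim is trivial once $M\ge1/c_0$. A union bound over $j$ proves that claim.

Since $\|\Omega_j\|\le K$, the projection of $b$ has squared error at most $4K^2\min\{\|b-\Omega_j\|^2,1\}$. Jensen's inequality gives the second claim after enlarging $M$. ∎

**Proof of Proposition 1.** Let $E$ consist of $\lfloor p/4\rfloor$ disjoint pairs, with union $V$. For a small constant $t>0$, put
$$\Omega_0=I+t\sum_{ij\in E}(e_ie_j^T+e_je_i^T),\qquad D=t\sum_{ij\in E}(e_i-e_j)(e_i-e_j)^T .$$
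Use the construction (9), taking the columns of $O$ to be $(e_i\pm e_j)/\sqrt2$. Each pair has exactly one nonzero $\rho_k$, and the resulting $\Omega$ vanishes on $E$.

Fix a pair $(i,j)$ and consider a second mixture in which the replacement (9) is omitted for this pair only. By Lemma 3 and conditional independence, the two mixtures are within $Cn/\sqrt p$ in total variation. In the second mixture, column $j$ has degree one and $\omega_{ij}=t$. Both mixtures put mass at least $1-2e^{-p/2}$ on $\mathcal G(K)$.

Theorem 1 gives $\mathbb E\,\Pi_j(b_i\le t/2)\to0$ under the second mixture, uniformly over pairs. The same therefore holds under the first. Average over $E$ and choose a suitable realization $\Omega\in\mathcal G(K)$. ∎

**Proof of Theorem 2.** Consider one run and condition on its first half. We have $\|\Delta_j\|^2\le KB_{jj}$. By Lemma 1(1), with probability at least $1-C/p$, for all $i,j\in V$,
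$$\begin{aligned}
\big|\tilde\Omega_i^T(\hat\Sigma'-\Sigma)\tilde\Omega_j-\Omega_i^T(\hat\Sigma'-\Sigma)\Omega_j\big|
&=\big|\Delta_i^T(\hat\Sigma'-\Sigma)\tilde\Omega_j+\Omega_i^T(\hat\Sigma'-\Sigma)\Delta_j\big|\\
&\le C\lambda\big(B_{ii}^{1/2}+B_{jj}^{1/2}\big)\\
&\le\tfrac12(B_{ii}+B_{jj})+C_0\lambda^2 .
\end{aligned}$$
Insert this in (5) and average the two runs. Writing $\beta_j$ for the average of the two values of $B_{jj}$, we obtain
$$|\hat\omega_{ij}-\omega^\circ_{ij}|\le\beta_i+\beta_j+C_0\lambda^2 .$$

Lemma 2 holds for both runs with probability at least $1-\gamma/4$, and then $\sum_{j\in V}\beta_j\le mT$. The set $N=\{j\in V:\beta_j>T/\varepsilon\}$ has at most $\varepsilon m$ elements. This proves the first inequality in (i).

By Lemma 1(1) and a union bound, with probability at least $1-\gamma/4$,
$$|\omega_{ij}^\circ-\omega_{ij}|\le C_0\sqrt{\log m/n}\quad\text{for all }i,j\in V.$$
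This gives the second inequality. Part (ii) follows from the upper bound in Lemma 2, Theorem 1 and $\|a\|=m^{-1/2}$. The failure probabilities sum to at most $\gamma/2+C/p\le\gamma$. ∎

**Proof of Corollary 2.1.** Work on the event of Theorem 2 and let $i,j\in V\setminus N$. Then $\hat\sigma_{ij}\ge\sigma_{ij}$, so $J_{ij}$ contains the interval $\omega^\circ_{ij}\pm z\sigma_{ij}/\sqrt n$. By the Berry–Esseen theorem, that interval has coverage $2\Phi(z)-1+O(n^{-1/2})$, uniformly over $\mathcal G(K)$. At most a fraction $2\varepsilon$ of the pairs of a regular graph meet $N$. This proves the first claim.

Under the additional assumptions, $\hat r=o(n^{-1/2})$ and $\hat w=o(1)$ on the same event. Since $\sigma_{ij}\ge1/K$, the second claim follows. ∎

**Proof of Theorem 3.** Put $m'=\lfloor m/2\rfloor$, so that $\varepsilon m\le m'/8$. Fix $m'$ disjoint pairs in $V$. Whether a band $\varepsilon$-covers $\Omega$ depends only on $\Omega_{VV}$.

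*Part (i).* Let $D=t\sum(e_i+e_j)(e_i+e_j)^T$, summed over these pairs, with $t=c\min\{1,n^{-1}\sqrt{p/m}\}$. Then $\|D\|=2t$ and $\|D\|_F=2t\sqrt{m'}$. Apply Lemma 4 to the event that the band fails to $\varepsilon$-cover $A+D$. For small $c$, the band $\varepsilon$-covers both $A$ and $A+D$ with $\mathbb P_{\Omega_0}$-probability at least $1-2\gamma-1/10\ge3/4$.

On this event, one of the $m'$ pairs avoids both exceptional sets. Its interval contains two numbers at distance $t$.

*Part (ii).* It suffices to treat the three terms separately. The third follows from (i) at $\Omega_0=I$.

For the second term, put $k=d-1$, $r=p-m$ and $\rho=\min\{c,k\lambda^2/24\}$. Take $k$ disjoint blocks of $V^c$, each of size $\lfloor r/k\rfloor$. Let $\theta$ have one nonzero coordinate in each block, with uniform location and value $\pm\sqrt{\rho/k}$, all choices being independent. Lemma 3 gives
$$1+\chi^2\le\Big(1+\frac{e^{4n\rho/k}}{\lfloor r/k\rfloor}\Big)^k\le\exp\big(2k^2p^{1/6}/r\big)\le\exp(4p^{-1/6}).\tag{11}$$

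Start from $\Omega_0=I$. Give each of the $m'$ pairs an independent copy of $\theta$ and an independent fair bit. If the bit is one, apply (9) to the coordinate $(y_i+y_j)/\sqrt2$. Then $\omega_{ij}$ equals $0$ or $\rho/\{2(1-\rho)\}$ according to the bit. Every node in $V$ has degree at most $d$.

We check the eigenvalues. For an array of dimensions at most $p$ with independent random signs, Theorem 3.1 of Bandeira and van Handel (2016) bounds the expected operator norm by
$$C\big(\sigma_1+\sigma_2+\sigma_*\sqrt{\log p}\big).$$
Here $\sigma_1,\sigma_2,\sigma_*$ are the largest row norm, column norm and absolute entry. Their theorem is stated for Gaussian multipliers, and the version for signs follows by Jensen's inequality.

The number of nonzero entries in a row of the $r\times m'$ matrix $\Theta$ is binomial with mean at most $k$. Its maximum over the rows has expectation at most $C(k+\log p)$. Hence
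$$\mathbb E\|\Theta\|\le C\big(\sqrt\rho+\log p/\sqrt n\big).$$
For small $c$, we have $\|\Theta\|\le1/8$, and so $\Omega\in\mathcal G(K)$, with probability at least $0.99$.

Suppose that the width is below $\rho/2$ with probability at least $0.9$ at every such $\Omega$. Estimate each bit by the indicator of $0\notin I_{ij}$. The expected fraction of errors is at most $1/8+\gamma+0.1+0.01<0.3$. But by (11) and conditional independence of the pairs, any estimator of a bit errs with probability at least $1/2-o(1)$. This contradiction proves the bound for the second term.

For the first term, fix two disjoint subsets of $V$ of size $m'$. Join them by a uniform perfect matching with independent random signs. Let $\Omega$ be $I$ plus $t$ times the signed adjacency matrix, where $t=c\sqrt{\log m/n}\le1/2$. The joint law of $(\Omega,Y)$ has divergence at most $2nm't^2$ from the law under which $Y\sim\mathbb P_I$ independently of $\Omega$.

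Let $\mathcal E$ be the event that the band has width below $t$ and $\varepsilon$-covers $\Omega$. If the claim fails, $\mathcal E$ has probability at least $3/4$ under the joint law. Two matchings that are $\varepsilon$-covered by the same band of width below $t$ share at least $l=\lceil3m'/4\rceil$ signed edges. Under the product law, the probability of $\mathcal E$ is therefore at most
$$\binom{m'}l\frac{(m'-l)!}{m'!}\,2^{-l}=\frac1{2^l\,l!}\le\frac12 .$$
The divergence between Bernoulli laws with parameters $3/4$ and $1/(2^l\,l!)$ is at least an absolute constant times $m'\log m$. For small $c$, this contradicts the data processing inequality.

*Part (iii).* Use (9) with $\Omega_0=I$ and $D$ the all-ones matrix on $V$. There is one nonzero $\rho_k$, equal to $m/(m+1)$. The resulting covariance matrix has norm at most $2$, so $\Omega\succeq K^{-1}I$. By Lemma 3 and Hoeffding's inequality,
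$$\chi^2\le e^{8n^2/r}-1+2(m+1)^ne^{-r/8}\to0 .$$
The argument of part (i) now applies with $t=1$. ∎

**Proof of Proposition 2.** Identity (5) holds with $\bar\Omega$ in place of $\tilde\Omega$, and $\|\bar\Omega_j\|\le K$. Put $t=C_0\sqrt{\log m/n}$. By Lemma 1(1), with probability at least $1-\gamma/2$,
$$|\check\omega_{ij}-\omega_{ij}+B_{ij}|\le t\quad\text{for all }i,j\in V.$$
Taking $i=j$ gives $B_{jj}\le|\check\omega_{jj}-\omega_{jj}|+t$. Together with $|B_{ij}|\le(B_{ii}+B_{jj})/2$, this proves the first inequality. The second follows from $|\check\omega_{jj}-\omega_{jj}|\le K\|\bar\Omega_j-\Omega_j\|^2+t$ and Theorem 1. ∎

**Proof of Theorem 4.** *Part (i).* We work on the event that the conclusions of Lemma 2 and Theorem 1 hold and that the first term in (5) is at most $L\lambda\le\kappa$ in absolute value for all $i,j\in V$. For large $L$, this event has probability at least $1-\gamma$ by Lemma 1.

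Let $\mathcal B=\{ij\in H:|B_{ij}|>\kappa\}$. By (5),
$$|\hat\omega_{ij}-\omega_{ij}|\le2\kappa\quad\text{for all }ij\in H\setminus\mathcal B.\tag{12}$$
Every pair in $\mathcal B$ has an endpoint $j$ with $B_{jj}>\kappa$. We bound the number of pairs of $\mathcal B$ at such a node in two ways. First, it is at most $h_j\le h_jB_{jj}/\kappa$. Second, since $0\preceq B\preceq4K^3I$, it is at most
$$\kappa^{-2}\sum_iB_{ij}^2=\kappa^{-2}(B^2)_{jj}\le4K^3B_{jj}/\kappa^2 .$$
By the choice of the weights and Lemma 2,
$$|\mathcal B|\le4K^3\sum_ja_jB_{jj}\le4K^3T.\tag{13}$$
By (12), every false edge in $\hat H$ lies in $\mathcal B$. So whenever $\hat H$ is reported, its false discovery proportion is at most $q$. This proves honesty.

Now assume (7), and put $\delta=2M/L^2\le1/4$. By Theorem 1, column $j$ of $\bar\Omega-\Omega$ has at most $M(d_j+1)/L^2$ entries of absolute value at least $L\lambda$. The number of such entries is zero if $d_j=0$, and at most $\delta d_j$ otherwise. Consequently,
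$$h_j\le2d_j,\qquad|G\setminus H|\le2\delta|G|,\qquad|G|/2\le|H|\le2|G| .$$
It follows that $m(H)\ge m(G)/16$. By (7), every edge of $G$ then has $|\omega_{ij}|>4\kappa$. Thus (12) gives $(G\cap H)\setminus\mathcal B\subset\hat H$.

Every $j\in V$ has $d_j\ge1$. Using $a_j\le\kappa^{-2}$ and $\kappa\ge L\lambda$,
$$\sum_{j\in V}a_j\|\bar\Omega_j-\Omega_j\|^2\le\frac{2M\lambda^2}{\kappa^2}\sum_jd_j\le2\delta|G| .$$
Using instead $a_j\le h_j/\kappa$,
$$\frac{\sqrt p\,\|a\|}n\le\frac{2|H|}{\kappa n}\sqrt{\frac p{m(H)}}\le\frac{4|G|}L .$$
Lemma 2 now gives $T\le C|G|/L$, with $C$ independent of $L$. By (13), $|\hat H\cap G|\ge(1-C/L)|G|$. For large $L$, we obtain both $|\hat H\cap G|\ge(1-q)|G|$ and $4K^3T\le q|\hat H|$. Hence $\hat H$ is reported.

*Part (ii).* Let $V$ be the set of non-isolated nodes, so that $|V|\le d\,m(G)$. Let $A'$ be the off-diagonal part of $A=(\Omega_0)_{VV}$, and let $t$ be its largest absolute entry. Put $D=dtI-A'$. Then
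$$D\succeq0,\qquad\|D\|\le2dt,\qquad\|D\|_F\le2d^{3/2}t\sqrt{m(G)},$$
and $A+D$ is diagonal.

Let $\mathcal E$ be the event that $\hat G$ is nonempty and more than half of its pairs lie within $V$. If $\Omega_{VV}=A+D$, then $\mathcal E$ forces $\mathrm{FDP}>q$. Honesty and Lemma 4 therefore give $\mathbb P_{\Omega_0}(\mathcal E)\le2\gamma$ for small $c_d$. Under $\Omega_0$, a nonempty $\hat G$ outside $\mathcal E$ has $\mathrm{FDP}\ge1/2$, and this has probability at most $\gamma$. Adding the two bounds proves the claim.

*Part (iii).* Put $m'=m/2$. Match the nodes $1,\dots,m'$ to distinct nodes chosen uniformly among the rest. Take a unit diagonal and give each edge the value $c\lambda$. As in the proof of Theorem 3, the joint law of $(\Omega,Y)$ has divergence at most $2c^2m'\log p$ from the product law with $Y\sim\mathbb P_I$.

The event in (iii) requires $|\hat G|\le2m'$ and $|\hat G\cap G|\ge m'/2$. Any $k$ specified pairs all lie in $G$ with probability at most $(2/p)^k$. Under the product law, the event thus has probability at most
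$$4^{m'}(2/p)^{m'/2}=(32/p)^{m'/2}.$$
By the data processing inequality, its probability under the joint law is at most
$$\frac{2c^2m'\log p+\log2}{(m'/2)\log(p/32)} .$$
This is below $\gamma$ for small $c$ and large $n$, so some realization of $\Omega$ has the stated property. ∎
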